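# The exact chattering threshold of an adaptive sliding mode controller under Lipschitz uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the adaptive sliding mode controller of Liao, Pan, Borrelli and Hedrick stops chattering. The sliding variable is scalar, and the uncertainty is a bounded function of time with Lipschitz constant $L$. There is a threshold $L^*$, given by a planar shooting problem and independent of the uncertainty bound. If $L<L^*$, then from every initial state the relay gain is eventually zero whenever the state is near the sliding surface, so the control becomes Lipschitz continuous. If $L>L^*$, a single periodic uncertainty makes every solution slide again and again. Below the threshold we also find the exact worst-case ultimate accuracy and gain overestimation. In terms of the three controller parameters, $L^*$ attains the adaptation rate limit $1/\rho$ exactly when $k^2\rho\phi\ge16$. No gain with that rate limit can have a larger threshold together with an accuracy independent of the uncertainty bound.

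## I. INTRODUCTION

A relay rejects a matched uncertainty when its gain exceeds the size of that uncertainty. The price is chattering, whose amplitude grows with the gain. Adaptive sliding mode control therefore looks for a small adequate gain on line.

Several kinds of adaptation are available. The law in [1] only increases the gain, so it cannot undo an overestimate. The equivalent control methods of Utkin and Poznyak [2] and of Edwards and Shtessel [3] reduce the gain while preserving the sliding mode, so the relay keeps switching. Plestan et al. [4] raise the gain outside a boundary layer and lower it inside. A recent review of such increasing and decreasing gains [5, Sec. 1] lists two drawbacks: chattering persists, and the accuracy depends on the unknown uncertainty bounds. Barrier functions [6] can avoid both, but their gain is not rate limited and is singular at the edge of the layer.

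Liao, Pan, Borrelli and Hedrick [7] proposed an increasing and decreasing law that is smooth and rate limited. They established boundedness and gave an overshoot estimate that depends on the uncertainty bound. They also report a behavior that their theorems do not cover. In simulation the sliding variable stays near the edge of the layer without high-frequency switching, although the controller contains an unsmoothed signum function. Performance deteriorates when the linear feedback gain is small.

The question addressed here is how fast the uncertainty may vary before this controller chatters. We answer it for all parameter values and initial states, apart from the single borderline rate, and for a class of increasing adaptation laws containing that of [7]. We know of no earlier exact condition of this kind for an adaptive relay.

The analysis uses the known idea that the worst bounded force on an oscillator pushes along its velocity. For linear oscillators this is Bulgakov's problem, whose extremal limit cycle is studied in [8]. Akhmetzhanov, Melikyan and Fradkov [9] proved the optimality of this force for escape from a potential well. We also adapt Liénard's energy comparison of nested cycles [10]. These works concern a single oscillator. The adaptive loop also slides, crosses the surface and rests at zero gain, and our main step is to show that these additional motions do not lower the threshold.

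Section II states the problem, and Section III proves that the threshold is exact. Section IV evaluates it and treats sampling and actuator lag. Examples and a comparison with other gain laws follow in Sections V and VI.

## II. PRELIMINARIES

### A. Problem Statement

After cancellation of the nominal dynamics, the closed loop of [7] is

$$\dot s=d(t)+u,\qquad u=-ks-K\sigma,\qquad \sigma\in\operatorname{Sgn}(s),\tag{1}$$

$$\dot K=\begin{cases}\psi(|s|)&\text{if }K>0,\\ \max\{\psi(|s|),0\}&\text{if }K=0.\end{cases}\tag{2}$$

Here $s\in\mathbb R$, $k>0$, and $\operatorname{Sgn}$ is the signum function with $\operatorname{Sgn}(0)=[-1,1]$. The gain $K\ge0$ is called $\hat\mu$ in [7], whose rule for keeping it nonnegative we read as the usual projection. The adaptation function there is

$$\psi(r)=\frac1\rho\left[1-\frac{2\phi^2}{(r+\phi)^2}\right],\qquad \rho,\phi>0.\tag{3}$$

We allow any $\psi\in C^1[0,\infty)$ with

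$$\psi'>0,\qquad \psi(0)=-a<0,\qquad \lim_{r\to\infty}\psi(r)\ge a,$$

and denote its zero by $\eta$. For (3), $a=1/\rho$ and $\eta=(\sqrt2-1)\phi$.

Let $\mathcal D_L$ be the set of bounded $L$-Lipschitz functions of time. No common amplitude bound is imposed on this set. A state-dependent uncertainty is covered by our sufficient conditions when its values along the trajectory form such a function.

A solution is *eventually chatter-free* if there is $\alpha>0$ such that, for all large $t$, $K(t)=0$ whenever $|s(t)|\le\alpha$. Then $K\sigma=K\operatorname{sat}(s/\alpha)$, so the discontinuity is never used. A solution *slides* on an interval if $s=0$ and $K>|d|$ there. This is the ideal model of infinitely fast switching between $\pm K$.

To include imperfections, we define an *$\epsilon$-solution*. For it, the control and the adaptation law use a measurement $y$ in place of $s$, with $|y-s|\le\epsilon$, and $\dot s$ has an additional term of size at most $\epsilon$.

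### B. Basic Properties of the Closed Loop

Solutions are locally absolutely continuous and satisfy (1)–(2) almost everywhere. Replacing the second line of (2) by the interval $[\psi,\max\{\psi,0\}]$ changes no solution, because $\dot K=0$ almost everywhere on $\{K=0\}$. The resulting inclusion is upper semicontinuous with compact convex values, and it always admits a velocity preserving $K\ge0$. Hence solutions exist, and locally uniform limits of $\epsilon$-solutions with $\epsilon\to0$ and converging $d$ are solutions [11].

The signum function and the projection term are monotone. On bounded sets, the difference $\Delta$ of two exact solutions therefore satisfies $\frac{d}{dt}|\Delta|^2\le C|\Delta|^2$. Exact solutions are thus unique in forward time and depend continuously on their initial states.

The next lemma is a version of [7, Theorem III.2] that allows imperfections.

**Lemma II.1:** Let $|d|\le\mu$ and $\epsilon\le\eta/4$. Every $\epsilon$-solution is bounded in terms of $\mu$ and the size of its initial state. It eventually remains in a compact set $\mathcal B_\mu$ that does not depend on $d$, $\epsilon$ or the initial state.

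*Proof:* Put $z=\max\{|s|-\eta/4,0\}$ and $\mu'=\mu+\eta/4$. Where $z>0$, we have $\dot z\le\mu'-kz-K$. Thus $z\le\max\{z(0),\mu'/k\}$, and eventually $z\le1+\mu'/k$. Either bound gives an upper bound $\bar\psi\ge0$ on $\psi(|y|)$.

Where $z=0$, we have $\psi(|y|)\le\psi(\eta/2)=:-c$. Consequently $K+z$ decreases at rate at least $c$ whenever $K\ge\mu'+\bar\psi+c$. Both claims follow. □

## III. THE CHATTERING THRESHOLD

### A. Motivation and Main Idea

Write $r=|s|$. Where $r>0$,

$$w:=\dot r=d\operatorname{sgn}s-kr-K,\qquad |\dot w+kw+\dot K|\le L.\tag{4}$$

While $K>0$, the distance $r$ therefore moves as a damped oscillator with restoring force $\psi(r)$ and an external force bounded by $L$. The amplitude of $d$ has disappeared. Chattering begins if this oscillator is driven from $r=\eta$ to $r=0$.

For $0<L<a$, define

$$V=\frac Lk,\quad r_\pm=\psi^{-1}(\pm L),\quad U(r)=\int_\eta^r\psi,\quad A=U(0),\quad E=\frac{w^2}{2}+U(r).$$

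The extremal motions solve

$$\dot r=w,\qquad \dot w=\pm L-kw-\psi(r).\tag{5}$$

Given an energy $e\in[0,A]$, start at rest at the point $r\le\eta$ with $U(r)=e$. Given $e>A$, start at $r=0$ with $w=\sqrt{2(e-A)}$. Then perform two swings.

- The *upswing* follows (5) with $+L$ until $w$ returns to zero, at a position $b(e)$.
- The *downswing* continues with $-L$ until $w$ returns to zero or $r=0$. Its terminal energy is $F(e)=F_L(e)$.

A swing may take infinite time, in which case it ends at the equilibrium $r_+$ or $r_-$. An upswing cannot escape to infinity, since $\dot w\le L-\psi(r)$. It ends at a position at least $r_+$, and a downswing ends at a position at most $r_-$. We define

$$\boxed{\,L^*=\sup\{L\in(0,a):F_L(A)<A\}.\,}\tag{6}$$

The test is whether the oscillator, released at rest on the surface, fails to return to it after one upswing and one downswing.

We repeatedly use the following *comparison*. Regard the speed $v=|w|$ as a function of position. An increasing motion with $\dot w\le L-kw-\psi$, and a decreasing motion with $\dot w\ge-L-kw-\psi$, satisfy respectively

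$$\frac{d}{dr}\frac{v^2}{2}\le L-\psi(r)-kv,\qquad -\frac{d}{dr}\frac{v^2}{2}\le L+\psi(r)-kv.\tag{7}$$

Swings give equality, and the right sides are nonincreasing in $v^2$. A motion that is no faster than a swing at some position therefore remains no faster, and cannot pass the end of that swing. In particular, $b$ and $F$ are nondecreasing in both $e$ and $L$.

The threshold is positive. Indeed, $F_L(A)-A=\int(L-kv)\,|dr|$ over the two swings. As $L\downarrow0$ their lengths stay bounded, while the upswing is at least as fast as the unforced one.

The dependence on $L$ is strict in the following sense.

**(S)** If $L'<L<a$ and a downswing for $L'$ reaches $r=0$, then the downswing for $L$ from the same or a higher point arrives there with positive speed.

Otherwise both speeds would vanish at zero. The slopes of $v^2/2$ there would be $a-L<a-L'$, contrary to comparison. We conclude that $F_L(A)<A$ for $L<L^*$, and $F_L(A)>A$ for $L^*<L<a$.

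### B. The Extremal Cycle

**Lemma III.1:** Let $0<L<a$.

(a) If $e\ge V^2/2$, both swings pass $\eta$ with speed greater than $V$.

(b) There is $\delta>0$ such that, for every $e\ge0$, either $F(e)>V^2/2$ or $F(e)\ge e+\delta$.

(c) The function $F(e)-e$ is continuous and strictly decreasing on $[V^2/2,\infty)$.

*Proof:* On either swing,

$$\dot E=kv(V-v),\qquad \dot v=k(V-v)\pm|\psi(r)|,\qquad \ddot v+k\dot v=-\psi'(r)v.\tag{8}$$

The sign is positive before the swing passes $\eta$ and negative afterwards.

(a) Consider a swing that starts with $E\ge V^2/2$. Before $\eta$, the function $e^{kt}(v-V)$ strictly increases. If $v\le V$ at $\eta$, then $v<V$ earlier, so the energy has strictly increased. This is impossible, since $E=v^2/2$ at $\eta$.

Moreover, any swing that reaches speed $V$ ends with $E>V^2/2$. This is because $E\ge V^2/2+U(r)$ where $v\ge V$, and $E$ increases where $0<v<V$. The preceding argument therefore applies to the downswing as well.

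(b) If $F(e)\le V^2/2$, the proof of (a) shows that neither swing reaches speed $V$. Then $E$ increases throughout and stays at most $V^2/2$. Hence $V-v\ge(V^2-v^2)/(2V)\ge U/V$, and

$$F(e)-e=k\int(V-v)\,|dr|\ge\frac kV\int_\eta^{r_+}U(r)\,dr=:\delta.$$

(c) Let $V^2/2\le e<\hat e$. By (8), $e^{kt}\dot v$ strictly decreases along a swing. Together with (a), this splits each swing into a fast arc, on which $v\ge V$ and which contains $\eta$, and at most one slow arc on each side. The speed is strictly monotone on each slow arc.

A fast arc loses the energy $k\int(v-V)\,|dr|$. The swings of $\hat e$ are at least as fast as those of $e$ at every common position. The upswing is strictly faster at $\eta$, by uniqueness of orbits. The swings of $\hat e$ therefore lose strictly more on their fast arcs.

A slow arc gains the energy

$$\int\frac{kv(V-v)}{|\psi(r)|\pm k(V-v)}\,dv,$$

where the denominator is $|\dot v|>0$. For $\hat e$, the range of integration is the same, or smaller because of truncation at $r=0$. At equal speed its position is at least as far from $\eta$, so $|\psi(r)|$ is at least as large. Its slow arcs therefore gain no more.

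This proves strict decrease. Since $F$ is also nondecreasing, it is 1-Lipschitz on this interval. □

For $L<L^*$, the lemma gives a unique fixed point $e_L\in(V^2/2,A)$, with

$$F(e)<e\ \text{ for }e>e_L,\qquad F^n(0)\uparrow e_L.\tag{9}$$

For $L^*<L<a$, it gives $F^n(0)\ge A$ for some $n$.

The two swings of $e_L$ form a cycle. Denote its range of positions by $[\alpha_L,\beta_L]$, where $0<\alpha_L<\eta<\beta_L$. Let $W_L(r)$ be its downswing speed, and set

$$m_L=\max_{\alpha_L\le r\le\beta_L}\,[W_L(r)-kr].$$

These constants do not involve the amplitude of $d$.

### C. Convergence Below the Threshold

We first treat solutions that have no initial transient.

**Lemma III.2:** Let $0<L<L^*$, let $d$ be bounded and $L$-Lipschitz on $\mathbb R$, and let $(s,K)$ be a bounded solution on $\mathbb R$. Then $r\le\beta_L$ at all times. Whenever $K>0$,

$$r\ge\alpha_L\quad\text{and}\quad K\le|d|+m_L.\tag{10}$$

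*Proof:* We have $\dot K\ge\psi(r)$, with equality if $K>0$ or $r\ge\eta$. Also, $K$ is nonincreasing while $r\le\eta$.

An *ascent* is a maximal time interval on which $r>0$ and $w>0$. A *descent* is defined likewise with $w<0$. Initial values on these intervals are understood as limits. If the left endpoint is $-\infty$, the initial speed is zero, since $r$ is monotone and bounded and $w$ is Lipschitz.

Every descent thus starts at rest, and by (7) it starts above $r_-$. An ascent either starts at rest below $r_+$, or starts at $r=0$ at a finite time with speed $|d|-K>0$. In the latter case $s$ crosses zero transversally. The ascent then immediately follows a descent with terminal speed $|d|+K$.

Let $B=\max\{r_+,\sup r\}$. Let the downswing from $(B,0)$ have speed $\widetilde W(r)$, terminal position $\alpha_1<\eta$ and terminal energy $e_1$.

*Step 1: descents with positive gain.* Suppose $K(t)>0$ at a time in a descent. At earlier times of this descent, either $r\ge\eta$ or $K\ge K(t)$. Hence $\dot K=\psi(r)$ up to time $t$. By (4) and comparison,

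$$r(t)\ge\alpha_1,\qquad |w(t)|\le\widetilde W(r(t)).\tag{11}$$

*Step 2: $K>0$ always implies $r\ge\alpha_1$.* Suppose $K(t)>0$ and $r(t)<\alpha_1$. On the maximal interval ending at $t$ on which $r<\alpha_1$, we have $K\ge K(t)$. By Step 1, this interval meets no descent, so $r$ is nondecreasing on it. The interval must then extend to $-\infty$. But $\dot K\le\psi(\alpha_1)<0$ on it, which contradicts boundedness.

*Step 3: ascents.* Put $\bar e=\max\{e_1,e_L\}$, and let $\overline W$ be the speed of the upswing of $\bar e$. This upswing starts at a position at most $\alpha_1$. We claim that no ascent passes $b(\bar e)$.

Every ascent satisfies the first inequality in (7). It therefore suffices to find a position at which the ascent is no faster than $\overline W$. Let $r_0$ be its initial position.

- Suppose $r_0\ge\eta$. The ascent starts at rest below $r_+$, so $r_0$ is such a position.

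- Suppose $r_0<\eta$ and $K>0$ at some time of the ascent at which $r<\eta$. Then $K$ is at least as large earlier in the ascent, so $r_0\ge\alpha_1$ by Step 2. If the initial speed is zero, we are done. Otherwise $r_0=0$, and (11) applies at the end of the preceding descent. The initial speed is then at most $\widetilde W(0)\le\overline W(0)$.

- Suppose $r_0<\eta$ and $K=0$ as long as $r<\eta$. On any descent, the quantity $p=-w-K$ starts nonpositive and satisfies
$$\dot p\le L+kw=L-k(p+K)\le L-kp.$$
Hence $p\le V$. The initial speed of our ascent is zero or the terminal value of $p$ on the preceding descent, so it is at most $V$. Until $r=\eta$ we have $\dot w\le L-kw$. If the ascent reaches $\eta$, its speed there is at most $V<\overline W(\eta)$, by Lemma III.1(a).

This proves the claim. If $r(t)>b(\bar e)$ at some time, the claim implies $r\ge r(t)$ throughout the past. Then $\dot K\ge L$ throughout the past, which is impossible. Thus $B\le b(\bar e)$.

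*Step 4: closing the estimate.* Comparison of downswings now gives $e_1\le F(\bar e)$. If $e_1>e_L$, this reads $e_1\le F(e_1)$, contrary to (9). Hence $\bar e=e_L$, and so $B\le\beta_L$, $\alpha_1\ge\alpha_L$ and $\widetilde W\le W_L$. Finally, where $K>0$, (4) and (11) give

$$K-|d|\le-w-kr\le W_L(r)-kr\le m_L.\qquad\square$$

**Theorem III.1:** Let $0<L<L^*$, $\mu>0$ and $0<\theta<\alpha_L$. There is $\epsilon>0$ such that, for every $d\in\mathcal D_L$ with $|d|\le\mu$, every $\epsilon$-solution satisfies, for all sufficiently large $t$,

$$K(t)=0\quad\text{whenever}\quad|s(t)|\le\alpha_L-\theta,\tag{12}$$

$$|s(t)|\le\beta_L+\theta,\tag{13}$$

$$K(t)\le\max\{0,\ |d(t)|+m_L+\theta\}.\tag{14}$$

In particular, for every $d\in\mathcal D_L$, every exact solution is eventually chatter-free, and its control is Lipschitz from some time on.

*Proof:* Suppose not. Then there are $\epsilon_j$-solutions, with $\epsilon_j\to0$, that violate the same one of (12)–(14) at arbitrarily late times. Choose a violation at least $j$ time units after the $j$th solution has entered $\mathcal B_\mu$ for good, and shift that time to zero.

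The shifted solutions and uncertainties are uniformly bounded and uniformly Lipschitz on $[-j,\infty)$. A subsequence converges locally uniformly to a triple $(s,K,d)$ as in Lemma III.2. This excludes a violation of (13).

A violation of (12) or (14) requires $K_j(0)>0$. We obtain a contradiction by showing that the limit satisfies (10) at time zero. If $K(0)>0$, this is Lemma III.2.

If $r(0)<\eta$, there are $c,\tau>0$ with $\psi(|y_j|)\le-c$ on $[-\tau,0]$ for large $j$. Since $K_j(0)>0$, we get $K_j(t)\ge c|t|$ there. Thus $K>0$ on $[-\tau,0)$, and (10) extends to zero by continuity.

The remaining case is $K(0)=0$ and $r(0)\ge\eta$. Since $K\ge0$, the distance $r$ cannot exceed $\eta$ throughout an interval just before zero. Hence $r(0)=\eta$ and $w(0)\ge0$. By (4), $K(0)-|d(0)|\le-k\eta\le m_L$, so (10) holds again.

For the last assertion take $\theta=\alpha_L/2$. Eventually $u=-ks-K\operatorname{sat}(2s/\alpha_L)$, and $s$ and $K$ are bounded and Lipschitz. □

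***Remark:*** The uncertainty may change sign, and $s$ may cross zero infinitely often. Before each late crossing, the gain has already fallen to zero. The controller then passes through the surface under linear feedback alone.

### D. Sharpness

**Theorem III.2:**

(a) Let $L>L^*$ and $K_0>0$. There is a periodic $d\in\mathcal D_L$ under which every exact solution, in all but finitely many periods, slides with $K\ge K_0$ on an interval of fixed positive length.

(b) Let $0<L<L^*$ and $\theta>0$. There is a periodic $d\in\mathcal D_L$ under which every exact solution satisfies each of

$$|s|<\alpha_L+\theta,\qquad |s|>\beta_L-\theta,\qquad K>|d|+m_L-\theta$$

at arbitrarily late times at which $K>0$. Thus none of the three constants in Theorem III.1 can be improved.

*Proof:* *Step 1: a finite forcing.* We choose $g$ on an interval $[0,T]$, with $|g|\le L$, for

$$\ddot r+k\dot r+\psi(r)=g(t),\qquad r(0)=\eta,\quad\dot r(0)=0.$$

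For (b), follow successive swings from $e=0$. By (9), their starting points approach $(\alpha_L,0)$. Once close enough, apply the forcing of the cycle. The motion remains in $r>0$ and passes as close as desired to the points of the cycle that define $\alpha_L$, $\beta_L$ and $m_L$.

For (a) with $L^*<a$, we may assume $L<a$. Choose $L'\in(L^*,L)$ and follow the swings for $L'$ up to the first downswing that would reach zero. Perform that downswing with $L$ instead. By (S), it reaches zero with $w<0$. If $L^*=a$, use $g=-L$ from the start. Then $\dot w\le-(L-a)-kw$, with the same conclusion.

In these constructions, any swing of infinite duration is stopped near its endpoint. Only finitely many swings are involved. By continuous dependence, the stopping times can be chosen, in reverse order, so that the stated properties persist.

*Step 2: realization in the loop.* Set

$$d(t)=M+\int_0^tg,\qquad s=r,\qquad K=d-kr-w.$$

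Then $\dot K=\psi(r)$. For large $M$, both $K$ and $d$ are as large as we wish, so this is a solution starting at $P=(\eta,M-k\eta)$. After time $T$, return $d$ monotonically to $M$ with slope at most $L$ in absolute value.

In case (a), $s(T)=0$ and $K(T)>d(T)$. By continuous dependence there are $c,\tau>0$ and a neighborhood $N$ of $P$ with the following property. Solutions from $N$ have $|s(T)|\le c\tau$ and $K-|d|\ge c$ on $[T,T+2\tau]$. They therefore slide on $[T+\tau,T+2\tau]$. In case (b), the required strict inequalities likewise persist for initial states in a neighborhood $N$ of $P$.

*Step 3: resetting every solution.* Suppose $d\equiv M>k\eta$. Since $\dot s\ge M$ for $s<0$, we have $s\ge0$ after a finite time. From then on,

$$H=U(s)+\tfrac12(K-M+k\eta)^2\quad\text{satisfies}\quad\dot H\le-k(s-\eta)\psi(s).$$

This is the Lyapunov function of [7], up to scaling and recentering. The projection contributes a nonpositive term. At $s=0$, the inequality follows from $\psi(0)<0$ and $\sigma\le1$.

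Thus $P$ is stable. Barbalat's lemma gives $s\to\eta$, then $\dot s\to0$, and hence $K\to M-k\eta$. By stability and continuous dependence, this convergence is uniform on compact sets.

Let $\mu=\max|d|$. Append to the profile of Step 2 an interval with $d=M$, long enough to carry all of $\mathcal B_\mu$ into $N$, and repeat periodically. By Lemma II.1, every solution begins all sufficiently late periods in $N$. □

## IV. PARAMETER TUNING AND IMPLEMENTATION

### A. On the Feedback Gain $k$

**Theorem IV.1:**

(a) We have $L^*\le\min\{a,k\sqrt{2A}\}$. If $b_0>\eta$ solves $U(b_0)=A$, then

$$\lim_{k\downarrow0}\frac{L^*}{k}=\bar v:=\frac1{b_0}\int_0^{b_0}\sqrt{2(A-U(r))}\,dr.$$

(b) If $k^2\ge4\sup\psi'$, then $L^*=a$. For every $0<L<a$,

$$\alpha_L=r_-,\qquad\beta_L=r_+,\qquad m_L=-kr_-.$$

In particular, for $d\in\mathcal D_L$, every exact solution eventually satisfies $K(t)\le|d(t)|$.

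(c) If $k^2<4\psi'(0)$, then $L^*<a$.

*Proof:* (a) For $L<L^*$ we found $V^2/2<A$, which gives the bound. Now fix $V$, put $L=kV$, and let $k\to0$. Along the swings of $A$ we have $|dE/dr|\le k(V+\sqrt{2E})$, and their lengths are bounded while $E\le A+1$. Hence $E=A+O(k)$ throughout. Their speeds converge to $\sqrt{2(A-U)}$ on $[0,b_0]$, so

$$\frac{F(A)-A}{k}=\int(V-v)\,|dr|\longrightarrow2b_0(V-\bar v).$$

The limit follows from (6).

(b) Put $\lambda=k/2$ and $z_\pm=w+\lambda(r-r_\pm)$. On the corresponding swing,

$$\dot z_\pm+\lambda z_\pm=\lambda^2(r-r_\pm)-[\psi(r)-\psi(r_\pm)].$$

The right side is zero or has the sign of $r-r_\pm$. A swing from rest therefore satisfies $v\le\lambda|r-r_\pm|$ and ends at $r_\pm$. Thus $F(e)=U(r_-)<A$ for all $e\le A$. This gives $L^*$, $\alpha_L$ and $\beta_L$. The bound $W_L\le\lambda(r-r_-)$ gives $m_L$. The last claim is (14) with $\theta<kr_-$.

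(c) Solve (5) with force $-a$ from $(\eta,0)$. The motion cannot stop at a positive $r$. It cannot converge monotonically to zero either, because the linearization there is a focus. It therefore reaches zero in finite time with nonzero speed. The same holds with force $-L$ for $L$ slightly below $a$. By comparison, every downswing for such an $L$ reaches zero. □

For concave $\psi$, parts (b) and (c) are the same phase-plane alternative that gives the minimal wave speed of Kolmogorov, Petrovskii and Piskunov [12].

### B. On the Parameters $\rho$ and $\phi$

**Theorem IV.2:** For the law (3), $\rho L^*$ depends only on $\kappa=k\sqrt{\rho\phi}$, and

$$\min\{1,\kappa/4\}\le\rho L^*\le\min\{1,(2-\sqrt2)\kappa\}.\tag{15}$$

Moreover, $\rho L^*=1$ if and only if $\kappa\ge4$, and

$$\lim_{\kappa\downarrow0}\frac{\rho L^*}{\kappa}=\int_0^1\sqrt{\frac{2x(1-x)}{1+x}}\,dx\approx0.458.$$

For $\kappa\ge4$ and $0<\rho L<1$,

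$$\alpha_L=\phi\left(\sqrt{\frac2{1+\rho L}}-1\right),\quad \beta_L=\phi\left(\sqrt{\frac2{1-\rho L}}-1\right),\quad m_L=-k\alpha_L.\tag{16}$$

*Proof:* With $x=1+r/\phi$, time $t/\sqrt{\rho\phi}$ and $\ell=\rho L$, equation (5) becomes

$$\ddot x+\kappa\dot x+1-2/x^2=\pm\ell.$$

This proves the dependence on $\kappa$. Also,

$$\sup\psi'=\psi'(0)=\frac4{\rho\phi},\qquad U(r)-A=\frac{r(r-\phi)}{\rho(r+\phi)},\qquad A=\frac{(\sqrt2-1)^2\phi}{\rho}.$$

Theorem IV.1 now gives everything except the lower bound for $\kappa<4$.

Take $\ell=\kappa/4<1$. We show that the downswing in (6) does not reach $x=1$. Put $S=\sqrt{(1-\ell)/2}$ and $C=\sqrt{(1+\ell)/2}$, so that $S^2+C^2=1$. Use the coordinate

$$\xi=2\left(c\sqrt x-1/\sqrt x\right),$$

with $c=S$ on the upswing and $c=C$ on the downswing. The potential, including the constant force, is $\xi^2/2$. For $x\ge1$ we have $0<d\xi/dx<2$. Hence, on the upswing,

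$$v\frac{dv}{d\xi}=-\xi-\frac{\kappa v}{d\xi/dx}\le-\xi-2\ell v.$$

The same inequality holds on the downswing with $-\xi$ in place of $\xi$. By comparison with the linear oscillator of damping ratio $\ell$, each swing overshoots $\xi=0$ by at most $q$ times its initial $|\xi|$, where

$$q=e^{-\pi\ell/\sqrt{1-\ell^2}}\le e^{-3\operatorname{artanh}\ell}=(S/C)^3.$$

Let the upswing end at $x=z^2$, and suppose the downswing reaches $x=1$. Then $Sz-1/z\le q(1-S)$ and $1-C\le q(Cz-1/z)$. Thus

$$Sz-\frac1z\le\frac{S^3}{C(1+S)},\qquad Cz-\frac1z\ge\frac{C^3}{S(1+C)}.\tag{17}$$

Subtract $C$ times the first inequality from $S$ times the second, and divide by $C-S$. With $\Sigma=S+C$, this gives

$$\frac1z\ge\Sigma-1+\frac2{(1+\Sigma)^2}\ge\frac\Sigma2.$$

The last step is the tangent line bound at $\Sigma=1$. Since $\Sigma^2\ge4SC$, it follows that

$$Cz-\frac1z\le\frac{2C(1-S)}{\Sigma}=\frac{2C^3}{\Sigma(1+S)}<\frac{C^3}{S(1+C)}.$$

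The strict inequality holds because $\Sigma(1+S)-2S(1+C)=(C-S)(1-S)>0$. This contradicts (17). □

A simple tuning follows. Choose $1/\rho\ge2L$ and $k\ge4/\sqrt{\rho\phi}$. Then, for every $d\in\mathcal D_L$, the loop is eventually chatter-free, $\limsup|s|\le\phi$, and eventually $K\le|d|$. The amplitude of $d$ is not needed.

### C. On Sampling and Actuator Lag

Consider the plant $\dot x=d+\bar u$, where $\bar u$ is the applied input. Three common imperfections of size $h$ lead to $\epsilon$-solutions.

- For a lag $h\dot{\bar u}=u-\bar u$, take $y=x$ and $s=x+h\bar u$.
- For a delay $\bar u(t)=u(t-h)$, take $y=x$ and $s=x+\int_{t-h}^tu$.
- For a zero-order hold with period $h$ and the projected Euler update of the gain, take $s=x$ and let $y$ be the last sample. Interpolate $K$ by (2), using $y$. The effect of holding $K$ is the additional term in $\dot s$.

In each case the errors are at most $h$ times a bound on past values of $|d|+|u|+|\bar u|+|\dot K|$. As long as the errors are at most $\eta/4$, Lemma II.1 bounds these quantities independently of small $h$. By continuation, the errors are $O(h)$ for all time.

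Theorem III.1 therefore applies for $L<L^*$ and all sufficiently small $h$, depending on $L$, the amplitude of $d$ and the initial data. Eventually the gain is exactly zero whenever $|y|\le\alpha_L/2$. These imperfections then cause no residual relay chattering.

## V. EXAMPLES

### A. The Published Parameter Sets

The table evaluates (15), rounded outward, for the four settings in [7]. Its last column gives the smallest feedback gain for which $L^*=1/\rho$. The entries come from the formulas, not from simulation.

| $\phi$ | $\rho$ | $k$ | Interval containing $L^*$ | $4/\sqrt{\rho\phi}$ |
|---|---|---|---|---|
| 0.01 | 1 | 2 | $[0.05,\ 0.118]$ | 40 |
| 0.01 | 1 | $10^{-4}$ | $[2.5,\ 5.9]\times10^{-6}$ | 40 |
| 0.03 | 0.7 | 9 | $[0.46,\ 1.10]$ | $\approx27.6$ |
| 0.3 | 0.7 | 5 | $[0.81,\ 1.43]$ | $\approx8.73$ |

None of these settings attains the rate limit. The collapse of the threshold in the second row is consistent with the deterioration reported in [7].

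With $\phi=0.01$, $\rho=1$ and $k=40$, the threshold is $1$. For every $d\in\mathcal D_{1/2}$, (16) then gives $\limsup|s|\le0.01$ and, eventually, $K\le\max\{0,|d|-0.06\}$.

### B. An Affine Adaptation Law

Let $\psi(r)=\gamma(r-\eta)$. If $k^2\ge4\gamma$, then $L^*=\gamma\eta$. Otherwise put $\vartheta=\pi k/(2\sqrt{4\gamma-k^2})$. A complete swing maps an amplitude $X$ about $\eta$ to $L/\gamma+e^{-2\vartheta}(X+L/\gamma)$. Its fixed point is $(L/\gamma)\coth\vartheta$, the classical extremal amplitude of a linear oscillator. Hence

$$L^*=\gamma\eta\tanh\vartheta,\qquad \beta_L-\eta=\eta-\alpha_L=\eta L/L^*\quad(L<L^*).$$

## VI. COMPARISON

The law of [4] has $\dot K=\bar K|s|\operatorname{sgn}(|s|-\varepsilon)$ above a gain floor. This rate vanishes on the surface. For constant $d$, a solution that starts with $s=0$ and a large gain therefore slides forever. That law has no positive threshold in our sense, even with an added linear feedback.

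A barrier function that vanishes on the surface [6] gives a continuous control without any Lipschitz assumption on $d$. The next result shows that such behavior is unavailable to a rate-limited gain, however that gain is generated.

**Theorem VI.1:** Let $L>a$ and $B>0$. There is a periodic $d\in\mathcal D_L$ with the following property. Suppose (1) holds with any locally Lipschitz gain $K\ge0$ satisfying $\dot K\ge-a$, and eventually $|s|\le B$. Then the solution slides in every sufficiently late period.

*Proof:* Let $d$ be a triangular wave between $0$ and $M$ with slopes $\pm L$, and let $t_0$ be a late peak. By (1),

$$\int_{t_0}^{t_0+1}(d-K)\,dt\le(2+k)B.$$

Thus $K-d\ge-(2+k)B$ at some time in this interval. Along the falling edge, $K-d$ increases at rate at least $L-a$. It is at least $1$ after a further time $T_1=[1+(2+k)B]/(L-a)$. Within another $B$ time units, $s$ reaches zero, and it slides for the rest of the edge. It suffices to take $M>L(2+T_1+B)$. □

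By Theorems III.1 and IV.2, the law (3) with $k^2\rho\phi\ge16$ is eventually chatter-free, with an accuracy independent of the amplitude of $d$, for every $L<1/\rho$. By Theorem VI.1, no gain with the same rate limit has both properties for any $L>1/\rho$.

## VII. CONCLUSIONS

For bounded Lipschitz uncertainties, persistent chattering of the adaptive relay in [7] is decided by one upswing and one downswing of a planar oscillator. Below the resulting threshold, the discontinuity is eventually unused, and the extremal cycle gives the exact worst-case ultimate error and gain overestimation. Above it, a periodic uncertainty produces recurrent sliding from every initial state. The tuning $k^2\rho\phi\ge16$ attains the largest threshold compatible with the rate limit and an amplitude-independent accuracy. The borderline case $L=L^*$, the length of the transient, uncertain input gains and vector sliding variables are not treated here.
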